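# Learning to Price with Reference Effects at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** When customers remember past prices, a seller must learn how whole price sequences affect demand. Kazerouni and Van Roy (2017) proposed Thompson Pricing for this task and bounded its regret through the eluder and Kolmogorov dimensions of the demand class. We prove a sharper bound for the same algorithm under any prior. In its leading term, the entropy of the demand class is replaced by the entropy of one randomly chosen component of the optimal price sequence. Consider linear demand with $q$ products, $m$-dimensional i.i.d. covariates, memory $n$, and $K$ seasons of length $H$. The leading term is then $q^{3/2}\sqrt{mnK(H+n^2)}$ up to a logarithm, and we show that no strategy improves on this by more than logarithmic factors. For long seasons, the dependence on memory falls from $n^2$ to $\sqrt n$.

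## 1. Introduction

Suppose that a firm runs one sales season after another, and that its customers react to the last $n$ prices as well as the current one. A longer memory means more unknown coefficients. The firm would like to know how much revenue it must give up to learn them, and whether a simple strategy keeps that loss to the minimum.

Kazerouni and Van Roy (2017), henceforth KV, proposed Thompson Pricing (TP). Their main theorem bounds its regret by roughly $q\sqrt{d_Kd_EKH}$, where $d_K$ and $d_E$ are the Kolmogorov and eluder dimensions of the demand class. The factor $d_K$ pays for identifying the entire demand function.

We show that much less needs to be identified. We write the optimal price sequence as an average of simple components and track the information that TP gathers about one randomly drawn component. For convex classes of Lipschitz demand functions, this replaces $d_K$ by $q(n+1)$. For linear demand, the components are windowed sinusoids, and their entropy depends on $n$ only through logarithms. The table compares leading terms, omitting logarithms and the price and noise scales.

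| Linear model | KV | This paper (upper and lower bound) |
|---|---|---|
| One product | $n^2\sqrt{KH}$ | $\sqrt{nK(H+n^2)}$ |
| $m$ covariates (i.i.d. here) | $mn^2\sqrt{KH}$ | $\sqrt{mnK(H+n^2)}$ |
| $q$ products | $q^3n^2\sqrt{KH}$ | $q^{3/2}\sqrt{nK(H+n^2)}$ |

The second KV entry is what their proof gives; the printed statement has another factor $H$. We also improve their bound for arbitrary covariate sequences.

Later work on learning with reference effects includes den Boer and Keskin (2022) and Agrawal and Tang (2024). Both summarize the history by a reference price, so there is no unknown coefficient for each lag. Keskin et al. (2021) study memoryless linear demand for many products. For dense models they obtain regret $\tilde O(q^{3/2}\sqrt T)$ over $T$ periods on a price ball of fixed radius, whereas our price cube has radius of order $\sqrt q$. Liu and Jia (2026) study linear bandits in which past actions enter through a feature map.

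Modern analyses of Thompson sampling give bounds proportional to the number of parameters, both for linear bandits (Dong and Van Roy 2018, Zhu et al. 2026) and for linear mixture decision processes (Goo and Hong 2026). That number is of order $mq^2n^2$ here. To our knowledge, no earlier strategy is known to attain the rates in the table.

Our analysis builds on several existing ideas. The confidence sets and eluder counting come from Russo and Van Roy (2014) and Osband and Van Roy (2014). The exchange of regret for information, including its use one component at a time in semi-bandits, is due to Russo and Van Roy (2016). Quantized learning targets come from Dong and Van Roy (2018), and our decoupling condition follows Zhang (2022). A related auxiliary-variable treatment of i.i.d. contexts appears in arXiv:2612.44909. Müller et al. (2017) treated frequencies as bandit arms in gain estimation, and Tu et al. (2018) proved lower bounds for that problem. Spiked random matrices were used against adaptive queries by Simchowitz et al. (2018).

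Section 2 sets out the model. Section 3 recalls TP and gives a general bound. Section 4 gives matching bounds for linear demand, and Section 5 treats arbitrary covariates. Section 6 proves the main technical result (Theorem 5), derives the upper bounds from it, and proves the lower bound. Section 7 concludes.

## 2. Problem Formulation

We use the general scenario of KV. A seller offers $q$ products in each of $K$ episodes of $H$ periods. The memory $n$ satisfies $1\le n<H$. Before episode $k$, the seller sees a covariate $z_k$ in a bounded set $\mathcal Z\subset\mathbb R^m$.

A *plan* is a pair $u=(\mathbf P,z)$ with $\mathbf P=[P_1,\dots,P_H]\in[0,p_{\max}]^{q\times H}$. Its state in period $h$ is $S_h=(P_{\max(1,h-n)},\dots,P_{h-1})$, and we write $U_h(u)=(P_h,S_h,z)$. Demand is $f_\theta(U_h(u))\in\mathbb R^q$, where $\theta$ is drawn from a known prior. Let $\mathcal F$ be the class of possible functions $f_\theta$.

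**Assumption 1.** Every $f\in\mathcal F$ takes values in $[0,d_{\max}]^q$.

For a function $g$, let $g(u)$ be the $q\times H$ matrix with columns $g(U_h(u))$, and let $V_g(u)=\langle\mathbf P,g(u)\rangle$ be the revenue. After using plan $u_k=(\mathbf P_k,z_k)$, the seller observes
$$W_k=f_\theta(u_k)+\sigma\xi_k,$$
where $\xi_k$ has fresh independent standard normal entries. This is the transformed observation $\log Y+\sigma^2/2$ of KV, and revenue is defined as in their analysis.

Fix an optimal plan $u(\theta,z)=(\mathbf P(\theta,z),z)$ for each $(\theta,z)$. The regret of a strategy is
$$R_K=\mathbb E\sum_{k=1}^K\big[V_{f_\theta}(u(\theta,z_k))-V_{f_\theta}(u_k)\big].$$

Covariates are *i.i.d.* if each is drawn from a fixed law $Q$, independently of $\theta$ and the past. This includes the model without covariates. *Arbitrary* covariates may depend on the past.

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $\bar p=\sqrt q\,p_{\max}$, and $\bar d=\sqrt q\,d_{\max}$. The constant $C$ and the constants in $O(\cdot)$ and $\gtrsim$ are absolute. All suprema and selections are assumed measurable.

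## 3. Thompson Pricing

This section recalls the algorithm and states a bound for general demand classes.

### 3.1. The Algorithm

In episode $k$, TP draws $\hat\theta_k$ from the posterior given everything observed so far. It then uses the plan $u_k=u(\hat\theta_k,z_k)$. We make no change to this algorithm and, like KV's analysis, assume exact sampling and planning.

### 3.2. Regret Bound

Fix a scale $0<\alpha\le\sigma/\sqrt{KH}$. Let $N_\alpha$ be the least size of a subset of $\mathcal F$ that covers $\mathcal F$ to within $\alpha$ in the norm $\sup_x\|g(x)\|$.

**Definition 1** (Russo and Van Roy 2014). The eluder dimension $d_E(\mathcal F,\alpha)$ is the greatest length of a sequence $x_1,x_2,\dots$ for which there are $t\ge\alpha$ and $g_i\in\mathcal F-\mathcal F$ with $\sum_{j<i}\|g_i(x_j)\|^2\le t^2<\|g_i(x_i)\|^2$ for all $i$. We take it to be at least 1.

Write $d_E=d_E(\mathcal F,\alpha)$, and put
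$$\ell=\log(3KN_\alpha),\qquad K_0=65Hd_E\ell,\qquad j_\alpha=\lceil\log_2(2+\bar d/\alpha)\rceil,$$
$$\Phi(t)=3\bar p\bar dHd_E+17\sigma\bar p\sqrt{d_E\ell Ht}.$$
Up to constants, $\Phi(K)$ is the bound of KV with $\sqrt q$ in place of $q$ in the leading term. Our results pay this bound for at most $K_0$ episodes. The cost of those episodes is
$$\Phi(K\wedge K_0)=O\big(\bar pHd_E(\bar d+\sigma\ell)\big),$$
which is polylogarithmic in $K$ whenever $d_E$ and $\ell$ are.

Call a class *convex* if it contains every average of its members.

**Theorem 1.** *Under Assumption 1, the following hold for every prior.*

*(a) For arbitrary covariates, $R_K(\mathrm{TP})\le\Phi(K)$.*

*(b) Suppose that covariates are i.i.d., that $\mathcal F$ is a union of $N_0$ convex classes, and that every $f\in\mathcal F$ is $L$-Lipschitz in $(P,S)$ for each covariate and state length. Then*
$$R_K(\mathrm{TP})\le C\sigma p_{\max}\sqrt{q\,d_E\,j_\alpha\,\mathcal E\,KH}+\Phi(K\wedge K_0),$$
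*where $\mathcal E=\log(2KN_0)+q(n+1)\log\big(2+qn(Lp_{\max}+d_{\max})/\alpha\big)$.*

Part (a) is a routine sharpening of KV. In part (b), the covering number has left the leading term. Its role is taken by the number of prices that a customer sees and remembers, however many parameters the model has.

## 4. A Linear Demand Model

Let $x_h$ stack $1,P_h,P_{h-1},\dots,P_{\max(1,h-n)}$, and suppose that
$$f_\theta(P_h,S_h,z)=\theta_{h\wedge(n+1)}(z\otimes x_h)\tag{1}$$
for unknown matrices $\theta_1,\dots,\theta_{n+1}$. Each of the first $n$ periods has its own coefficients, and the later periods share one set. After a constant is appended to $z$, model (1) contains the linear models in Sections 4, 5.1 and 5.2 of KV. Put
$$\Lambda=\log\big(3+mqKH(1+d_{\max}/\sigma)\big),\qquad \Phi_0=p_{\max}Hmq^2n^2\Lambda\,\big(d_{\max}+\sigma mq^{3/2}n^2\Lambda\big).$$

**Theorem 2.** *In model (1), under Assumption 1, with i.i.d. covariates and any prior,*
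$$R_K(\mathrm{TP})\le C\sigma p_{\max}\,q^{3/2}\sqrt{mnK(H+n^2)}\;\Lambda+C\Phi_0.$$

The remainder $\Phi_0$ grows only as $\log^2K$. The next theorem shows that the leading term is necessary, even for strategies that revise prices within an episode.

**Theorem 3.** *Fix $q,m,n,H,\sigma,p_{\max},d_{\max}$. Let $\varrho=\sqrt q$ if $q<2\log n+2$, and $\varrho=1$ otherwise. For every sufficiently large $K$, there are i.i.d. covariates and a prior on model (1) satisfying Assumption 1 under which every strategy has*
$$R_K\gtrsim\varrho^{-1}\sigma p_{\max}\,q^{3/2}\sqrt{mnK(H+n^2)}.$$

We always have $\varrho\le\sqrt{2\log n+2}$, and $\varrho=1$ for a single product. In that case the two theorems give the cost of each part of the model. The $n$ stationary lag coefficients cost about $\sqrt{nKH}$, as would a bandit with $n$ arms. The coefficients of the opening periods cost about $n^{3/2}\sqrt K$, whatever the length of the season.

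## 5. Extensions

Market conditions may drift or react to the seller. For such covariates we can reduce the other dimension in KV's bound, using the parameter as the learning target as in Neu et al. (2022). Let $\mathcal F_z$ be the class $\mathcal F$ with the covariate fixed at $z$, and let $d_E^{\rm price}=\sup_z d_E(\mathcal F_z,\alpha)\le d_E$.

**Theorem 4.** *Under Assumption 1, with arbitrary covariates and any prior,*
$$R_K(\mathrm{TP})\le C\sigma p_{\max}\sqrt{q\,d_E^{\rm price}j_\alpha\,\ell\,KH}+\Phi(K\wedge K_0).$$
*In model (1),*
$$R_K(\mathrm{TP})\le C\sigma p_{\max}\,q^2n\sqrt{mK(H+n^2)\Lambda}+C\Phi_0.$$

## 6. Analysis of TP

We first define the random components used in the analysis. We then state and prove the main result, and derive the other theorems.

### 6.1. Probes

**Definition 2.** A *probe with $N$ labels* assigns to each $(\theta,z)$ a finitely supported distribution of triples $(v,c,A)$. Here $v\in\mathbb R^{q\times s}$ and $c\in\mathbb R^{H\times s}$ for a fixed $s$, the label $A$ lies in $\{1,\dots,N\}$, and
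$$\|v\|\le1,\qquad\mathbb E[cc^\top\mid\theta,z]\preceq I_H.$$
An outcome defines the *measurement* $\lambda(g)=g(u(\theta,z))\,c$. Finitely many probes, indexed by $b$ and with weights $\kappa_b\ge0$, *represent the optimal prices* if
$$\mathbf P(\theta,z)=\sum_b\kappa_b\,\mathbb E[v_bc_b^\top\mid\theta,z]\quad\text{for all }\theta,z.$$

For every $g$, these conditions imply
$$V_g(u(\theta,z))=\sum_b\kappa_b\,\mathbb E[\langle v_b,\lambda_b(g)\rangle\mid\theta,z],\qquad\mathbb E[\|\lambda_b(g)\|^2\mid\theta,z]\le\|g(u(\theta,z))\|^2.\tag{2}$$

A *cell* of a probe is the set of parameters that can produce a given label at a given covariate. Let $\mathcal G$ consist of all averages of $f_\theta$ under distributions supported in a single cell.

**Definition 3.** A probe is *$(d,\epsilon)$-regular* if it has the following two properties.

(P1) Let $(v,c,a)$ and $(\tilde v,\tilde c,a)$ be outcomes at $(\theta,z)$ and $(\tilde\theta,z)$ with the same label, and let $g=f_\theta-f_{\tilde\theta}$. Then $\langle v,\lambda(g)\rangle-\langle\tilde v,\tilde\lambda(g)\rangle\le2\epsilon$.

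(P2) Let $(g,\lambda)$ be any random pair in which $g\in\mathcal G-\mathcal G$ and $\lambda$ is zero or a measurement of the probe. If $\lambda'$ is a copy of $\lambda$ independent of the pair, then
$$\mathbb E\|\lambda(g)\|\le\sqrt{d\,\mathbb E\|\lambda'(g)\|^2}+\epsilon.$$

A probe is *covariatewise $(d,\epsilon)$-regular* if instead the following hold.

(P1′) The label is a function of $\theta$ alone, and $\|\lambda(f_\theta-f_{\tilde\theta})\|\le\epsilon$ for all measurements whenever $\theta$ and $\tilde\theta$ share a label.

(P2′) Property (P2) holds whenever all measurements use one fixed covariate.

A label can secure (P1) by describing either the demand function or the measurement. The second description can be far shorter.

### 6.2. Main Result

**Theorem 5.** *Let Assumption 1 hold, and let probes with $N_b$ labels and weights $\kappa_b$ represent the optimal prices. Suppose that either*

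*(i) covariates are i.i.d. and each probe $b$ is $(d_b,\epsilon_b)$-regular, or*

*(ii) covariates are arbitrary and each probe $b$ is covariatewise $(d_b,\epsilon_b)$-regular.*

*Then, for every prior,*
$$R_K(\mathrm{TP})\le\sum_b\kappa_b\Big(\sigma\sqrt{5d_bK\log\big(N_b(K+1)^2\big)}+2K\epsilon_b\Big)+\Phi(K\wedge K_0).$$

The proof has three steps. We bound the regret of one episode by information about the labels, except on plans whose demand is still very uncertain. We then show that such plans are used at most $K_0$ times. Finally, we sum the information over episodes.

#### 6.2.1. Regret in a Single Episode

Let $\mathcal C\subset\mathcal F$ have width $w(x)=\sup_{f,f'\in\mathcal C}\|f(x)-f'(x)\|$. Call a plan $u$ *explored* if $w(U_h(u))\le\sigma/\sqrt H$ for all $h$. Put $\bar w(u)=0$ for explored plans, and $\bar w(u)=\sum_hw(U_h(u))$ otherwise.

Let $\nu$ be a distribution on $\{\theta:f_\theta\in\mathcal C\}$. Draw $(\theta,\zeta)\sim\nu\otimes Q$, where $Q$ is a point mass in case (ii), and draw the probes at $(\theta,\zeta)$. Let $u^*=u(\theta,\zeta)$, and let $J$ indicate that $u^*$ is explored. Let $u'$ be an independent copy of $u^*$, and let $W=f_\theta(u')+\sigma\xi$.

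The learning target is $X_b=(\zeta,A_b,J)$ in case (i) and $X_b=A_b$ in case (ii). Define
$$r(\nu)=\mathbb E[V_{f_\theta}(u^*)-V_{f_\theta}(u')],\qquad I_b(\nu)=I(X_b;W\mid u').$$

**Lemma 1.** *We have $r(\nu)\le\bar p\,\mathbb E\bar w(u')+\sum_b\kappa_b\big(2\epsilon_b+\sigma\sqrt{5d_bI_b(\nu)}\big)$.*

*Proof of Lemma 1.* Let $\bar f=\mathbb Ef_\theta$. Since $u'$ is independent of $\theta$ and distributed as $u^*$, we have $r(\nu)=\mathbb EV_{f_\theta-\bar f}(u^*)$. The event $J=0$ contributes at most $\bar p\,\mathbb E\bar w(u')$. By (2), it remains to bound $\mathbb E[J\langle v,\lambda(f_\theta-\bar f)\rangle]$ for each probe. We drop the index $b$ and put $f_X=\mathbb E[f_\theta\mid X]\in\mathcal G$.

In case (i), let $(\tilde\theta,\tilde v,\tilde\lambda)$ be a conditionally independent copy of $(\theta,v,\lambda)$ given $X$. Because $X$ determines $J$, symmetry and (P1) give
$$\mathbb E[J\langle v,\lambda(f_\theta-f_X)\rangle]=\tfrac12\mathbb E\big[J\big(\langle v,\lambda(f_\theta-f_{\tilde\theta})\rangle-\langle\tilde v,\tilde\lambda(f_\theta-f_{\tilde\theta})\rangle\big)\big]\le\epsilon.$$
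In case (ii), the left side is at most $\epsilon$ directly by (P1′).

Next, let $X''$ be another independent copy of $X$. Apply Jensen's inequality, then (P2) or (P2′) to the pair $(f_X-f_{X''},J\lambda)$, and then (2). This gives
$$\mathbb E[J\langle v,\lambda(f_X-\bar f)\rangle]\le\mathbb E\|J\lambda(f_X-f_{X''})\|\le\epsilon+\sqrt{2d\,\mathbb E\big[\mathbf 1\{u'\text{ explored}\}\|(f_X-\bar f)(u')\|^2\big]}.$$

Fix an explored plan $u$ and a matrix $a$ of norm one. The variable $\langle a,f_\theta(u)\rangle$ lies in an interval of length $\sigma$. By Hoeffding's lemma, given $u'=u$, the variable $\langle a,W\rangle$ is sub-Gaussian with variance proxy $5\sigma^2/4$. The Donsker–Varadhan inequality, applied to linear functions of $W$, therefore gives
$$\mathbb E\|(f_X-\bar f)(u)\|^2\le\tfrac52\sigma^2I(X;W\mid u'=u).$$
Substituting this bound proves the lemma. ∎

#### 6.2.2. Confidence Sets

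The next two lemmas are versions of arguments in Russo and Van Roy (2014) and Osband and Van Roy (2014).

**Lemma 2.** *Let $t\ge\alpha$, and let $s\ge1$ be an integer. Suppose that points $x_1,\dots,x_M$ and functions $g_i\in\mathcal F-\mathcal F$ satisfy $\|g_i(x_i)\|>t$ and $\sum_{j\le i-s}\|g_i(x_j)\|^2\le b$ for all $i$. Then $M\le(b/t^2+s)d_E$.*

*Proof of Lemma 2.* Place each $x_i$, in order, in the first bin whose current contents satisfy $\sum\|g_i(x_j)\|^2\le t^2$. Each bin is a sequence as in Definition 1, so it has at most $d_E$ points. Of the bins that reject $x_i$, at most $s-1$ contain an index above $i-s$, and there are at most $b/t^2$ others. ∎

Write $\|g\|_k^2=\sum_{j<k}\|g(u_j)\|^2$. Let $\hat g_k$ minimize $\sum_{j<k}\|W_j-g(u_j)\|^2$ over a fixed $\alpha$-cover of size $N_\alpha$. With $\beta=16\sigma^2\ell$, define the nested sets
$$\mathcal C_k=\{f\in\mathcal F:\|f-\hat g_j\|_j^2\le\beta\text{ for all }j\le k\}.$$
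Let $w_k$ and $\bar w_k$ be the corresponding widths, taken to be zero if $\mathcal C_k$ is empty.

**Lemma 3.** *We have $\mathbb P(f_\theta\notin\mathcal C_K)\le1/K$. At most $K_0$ episodes use an unexplored plan. For any set $\mathcal K$ of $t\le K$ episodes,*
$$\sum_{k\in\mathcal K}\sum_hw_k(U_h(u_k))\le\bar dHd_E+17\sigma\sqrt{d_E\ell Ht}.\tag{3}$$

*Proof of Lemma 3.* Put $\ell'=\log(2KN_\alpha)$. Apply Ville's inequality to Gaussian exponential martingales and take a union bound. With probability at least $1-1/K$, every $k$ and every $g$ in the cover satisfy
$$\Big|\sigma\sum_{j<k}\langle\xi_j,(g-f_\theta)(u_j)\rangle\Big|\le\tfrac14\|g-f_\theta\|_k^2+2\sigma^2\ell'.$$
The excess squared loss of $g$ over $f_\theta$ then lies between $\frac12\|g-f_\theta\|_k^2-4\sigma^2\ell'$ and $\frac32\|g-f_\theta\|_k^2+4\sigma^2\ell'$. Comparing $\hat g_k$ with the cover point nearest to $f_\theta$ gives
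$$\|\hat g_k-f_\theta\|_k^2\le16\sigma^2\ell'+3KH\alpha^2\le\beta.$$

Any $g\in\mathcal C_k-\mathcal C_k$ has $\|g\|_k^2\le4\beta$. Choose one period of width greater than $\sigma/\sqrt H$ from each episode with an unexplored plan. Lemma 2 with $s=1$ bounds their number by $(4\beta H/\sigma^2+1)d_E\le K_0$.

Lemma 2 with $s=H$ shows that, for $y\ge\alpha$, at most $(4\beta/y^2+H)d_E$ periods have width greater than $y$. Hence the left side of (3) is at most
$$tH\alpha+\bar dHd_E+\int_0^\infty\min\{tH,4\beta d_E/y^2\}\,dy.$$
The integral equals $16\sigma\sqrt{d_E\ell Ht}$, and $tH\alpha\le\sigma\sqrt{tH}$. ∎

#### 6.2.3. Proof of Theorem 5

Let $\mathcal H_k$ be the history before episode $k$. It excludes $z_k$ in case (i). It includes $z_k$ in case (ii), where we take $Q=\delta_{z_k}$. Let $E_k$ indicate that $f_\theta\in\mathcal C_k$, and put $\rho_k=\mathbb P(E_k=1\mid\mathcal H_k)$. Let $\nu_k$ be the posterior conditioned on $E_k=1$. Terms with $\rho_k=0$ are read as zero.

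Given $\mathcal H_k$, the parameters $\theta$ and $\hat\theta_k$ are i.i.d. Both correspond to functions in $\mathcal C_k$ with probability $\rho_k^2$, and $\mathbb E(1-\rho_k^2)\le2/K$. Therefore
$$R_K(\mathrm{TP})\le2\bar p\bar dH+\sum_k\mathbb E[\rho_k^2r(\nu_k)].\tag{4}$$

We apply Lemma 1 to each $\nu_k$. The conditional law of $u_k$ dominates $\rho_k$ times the law of $u'$ in that lemma. The width terms thus sum to at most $\bar p\,\mathbb E\sum_k\bar w_k(u_k)$. By Lemma 3, these and the first term of (4) total at most $\Phi(K\wedge K_0)$. By the Cauchy–Schwarz inequality, it now suffices to prove
$$\sum_k\mathbb E[\rho_k^2I_b(\nu_k)]\le\log\big(N_b(K+1)^2\big).\tag{5}$$

In case (i), draw one auxiliary covariate $\zeta\sim Q$ independently of everything else. Draw one label $A_b$ at $(\theta,\zeta)$ with fresh randomness. Let $J_k$ indicate that $u(\theta,\zeta)$ is explored with respect to $\mathcal C_k$. Because the confidence sets are nested, the binary sequences $(J_k)$ and $(E_k)$ are monotone. Hence
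$$Y=\big(A_b,(J_k)_{k\le K},(E_k)_{k\le K}\big)$$
takes at most $N_b(K+1)^2$ values. Since $\zeta$ is independent of the history, the chain rule gives
$$\sum_kI(\zeta,Y;u_k,W_k\mid\mathcal H_k)\le I(\zeta,Y;\mathcal H_{K+1})=I(Y;\mathcal H_{K+1}\mid\zeta)\le\log\big(N_b(K+1)^2\big).$$

By data processing and the chain rule, the $k$th summand is at least
$$I(\zeta,A_b,J_k;W_k\mid\mathcal H_k,u_k,E_k).$$
Given $\mathcal H_k$, the plan $u_k$ is independent of $(\theta,\zeta,A_b)$. Keep only the contribution of $E_k=1$, and use the domination of laws again. The last display is then at least $\mathbb E[\rho_k^2I_b(\nu_k)]$, which proves (5).

In case (ii), the same argument applies with $\zeta$ and the $J_k$ deleted. ∎

### 6.3. Other Technical Results

We first connect (P2) to the eluder dimension. The argument follows the comparison of disagreement coefficients with the eluder dimension in Foster et al. (2021).

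**Lemma 4.** *Let $(g,x)$ be random, with $g$ uniformly within $2\alpha$ of a member of $\mathcal F-\mathcal F$. The point $x$ may be a null symbol at which all functions vanish. Let $x'$ be an independent copy of $x$, and let $d=64j_\alpha d_E$. Then*
$$\mathbb E\|g(x)\|\le\sqrt{d\,\mathbb E\|g(x')\|^2}+3\alpha\sqrt d.$$

*Proof of Lemma 4.* First suppose that $g\in\mathcal F-\mathcal F$, and put $s(g)^2=\mathbb E_{x'}\|g(x')\|^2$. For $t\ge\alpha$ and $s>0$, let $\pi=\mathbb P(\|g(x)\|>t,\ s(g)\le s)$.

Take $M$ independent copies $(g_i,x_i)$. By Markov's inequality, each index satisfies both $\|g_i(x_i)\|>t$ and $\sum_{j<i}\|g_i(x_j)\|^2\le2Ms^2$ with probability at least $\pi/2$. Lemma 2 gives $M\pi/2\le(2Ms^2/t^2+1)d_E$. Letting $M\to\infty$ yields $\pi\le4d_Es^2/t^2$.

Put $s_j=2^j\alpha$. Let $\pi_0=\mathbb P(s(g)\le\alpha)$, and let $\pi_j=\mathbb P(s_{j-1}<s(g)\le s_j)$ for $1\le j\le j_\alpha$. Then
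$$\mathbb E\|g(x)\|\le\alpha+\sum_j\int_0^\infty\min\Big\{\pi_j,\frac{4d_Es_j^2}{t^2}\Big\}dt=\alpha+4\sqrt{d_E}\sum_js_j\sqrt{\pi_j}\le5\alpha\sqrt{d_E}+\sqrt{d\,\mathbb Es(g)^2}.$$
Perturbing $g$ by $2\alpha$ adds at most $2\alpha(1+\sqrt d)$. The claim follows because $\sqrt d\ge8\sqrt{d_E}$. ∎

The *time probe* draws $h$ uniformly from $\{1,\dots,H\}$ and sets $c=\sqrt He_h$ and $v=P_h/\bar p$. Here $e_h$ is a coordinate vector and $P_h$ is a column of $\mathbf P(\theta,z)$. This probe represents the optimal prices with weight $\bar p\sqrt H$.

*Proof of Theorem 1.* For (a), use (4) as in case (ii). The first lines of the proof of Lemma 1 give $r(\nu_k)\le\bar p\,\mathbb E\sum_hw_k(U_h(u'))$. Now apply (3) with $t=K$.

For (b), put $\eta=\alpha/(2L+d_{\max}/p_{\max})$. Label the time probe by a convex class containing $f_\theta$, the length of $S_h$, and the cell containing $(P_h,S_h)$ in a grid with cells of diameter $\eta$. Then $\log N=O(\mathcal E)$ and $\mathcal G\subset\mathcal F$. The difference in (P1) is at most $\sqrt H(\eta\bar d/\bar p+2L\eta)=\alpha\sqrt H$.

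By Lemma 4, the probe is $(d,\epsilon)$-regular with $d=64j_\alpha d_E$ and $\epsilon=3\alpha\sqrt{Hd}$. Since $K\epsilon\le3\sigma\sqrt{dK}$, Theorem 5 gives the result. ∎

*Proof of Theorem 2.* Rescale so that $p_{\max}=1$, and take $\alpha=\sigma/\sqrt{KH}$.

**The remainder.** Each coordinate of $f_\theta$ lies in a fixed function space of dimension $D=O(mqn^2)$. A volume argument gives $N_\alpha\le(1+2\bar d/\alpha)^{qD}$.

Russo and Van Roy (2014) show that scalar linear classes $\vartheta^\top\varphi(x)$ in dimension $D$, with $\sup\|\vartheta\|\sup\|\varphi\|\le R$, have eluder dimension $O(D\log(2+R/\alpha))$. Projecting each $g_i$ in Definition 1 onto the direction of $g_i(x_i)$ reduces our class to this case. An Auerbach basis for the supremum norm gives $R\le D\bar d$. Hence $d_E=O(mqn^2\Lambda)$, $\ell=O(mq^2n^2\Lambda)$, and $\Phi(K\wedge K_0)=O(\Phi_0)$.

**Two facts.** First, suppose that measurements have the form $\lambda(g)=\Delta_g\varphi_\lambda$, up to rearranging entries, where $\varphi_\lambda$ is a bounded matrix with $d$ rows. Let $\Sigma=\mathbb E\varphi_\lambda\varphi_\lambda^\top$, with inverses taken on its range. Then
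$$\mathbb E\|\lambda(g)\|\le\mathbb E\big[\|\Delta_g\Sigma^{1/2}\|\,\|\Sigma^{-1/2}\varphi_\lambda\|\big]\le\sqrt{d\,\mathbb E\|\lambda'(g)\|^2}.\tag{6}$$
So (P2) holds. All three probes below have this form with $d\le3mqn$.

Second, fix $z$ and $g\in\mathcal F-\mathcal F$. Then $g(U_h)=\Gamma_hx_h$, where $\Gamma_h$ is the same matrix $\Gamma$ for all $h>n$. Each row of $\Gamma_h$ has $\ell_1$ norm at most $3d_{\max}$, because it defines an affine function bounded in absolute value by $d_{\max}$ on the unit cube.

**A windowed Fourier decomposition.** Let $\eta=e^{-\Lambda}$, and let $r=O(\Lambda)$ be the least positive integer with $2^r/r!\le\eta$. Put $n'=rn$. Let $\psi$ be the $r$-fold convolution of the uniform distribution on $\{0,\dots,n-1\}$. It is supported in $\{0,\dots,n'-1\}$. With $\nabla$ the forward difference, applying one difference to each of $l$ convolution factors gives
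$$\|\nabla^l\psi\|_1\le(2/n)^l,\qquad0\le l\le r.\tag{7}$$

For $n<t\le H-n'+1$ and $\omega\in\frac{2\pi}{n'}\{0,\dots,n'-1\}$, let $F_{t,\omega}$ be the $H\times2$ matrix whose row $t+s$ is
$$\frac{\psi(s)}{\sqrt{n'}\|\psi\|_2}(\cos\omega s,\ \sin\omega s),\qquad 0\le s<n',$$
and whose other rows are zero. Fourier orthogonality gives
$$\sum_{t,\omega}F_{t,\omega}F_{t,\omega}^\top=\operatorname{diag}(a_1,\dots,a_H),\qquad a_h=\sum_t\frac{\psi(h-t)^2}{\|\psi\|_2^2}\in[0,1].$$
Here $a_h=0$ for $h\le n$, and $a_h=1$ for $n+n'\le h\le H-n'+1$. Thus $\mathcal B=\{h>n:a_h<1\}$ has at most $2n'$ elements.

We represent $\mathbf P=\mathbf P(\theta,z)$ by three probes, omitting any whose index set is empty. To *round* a real or complex number means to record its cell in a grid with cells of diameter $\eta$.

**The opening probe.** Take $c=[e_1,\dots,e_n]$, $v=[P_1,\dots,P_n]/\sqrt{qn}$, and $\kappa=\sqrt{qn}$. This represents the first $n$ columns of $\mathbf P$. Its measurement is a linear image of $z\otimes x_n$. The label rounds $P_1,\dots,P_n$, so $\log N=O(qn\Lambda)$.

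**The edge probe.** Draw $h$ uniformly from $\mathcal B$. Take $c=\sqrt{|\mathcal B|}\,e_h$, $v=(1-a_h)P_h/\sqrt q$, and $\kappa=\sqrt{q|\mathcal B|}=O(\sqrt{qn\Lambda})$. This represents the columns $(1-a_h)P_h$ for $h>n$. Its measurement is a linear image of $z\otimes x_h$. The label rounds $v$ and $x_h$, so $\log N=O(qn\Lambda)$.

The bound on the rows of $\Gamma_h$ shows that both probes satisfy (P1) with $\epsilon=CqHd_{\max}\eta$.

**The spectral probe.** There are at most $H^2$ pairs $(t,\omega)$, and $\sum_{t,\omega}\|\mathbf PF_{t,\omega}\|^2\le qH$. We can therefore choose probabilities
$$\pi_{t,\omega}\ge\frac{\|\mathbf PF_{t,\omega}\|^2}{2qH}+\frac1{2H^2}.$$
Draw $(t,\omega)$ from them, and set
$$c=\frac{F_{t,\omega}}{\sqrt{\pi_{t,\omega}}},\qquad v=\frac{\mathbf Pc}{\sqrt{2qH}},\qquad\kappa=\sqrt{2qH}.$$
Then $\|v\|\le1$, $\mathbb Ecc^\top=\operatorname{diag}(a)$, and $\kappa\,\mathbb Evc^\top=\mathbf P\operatorname{diag}(a)$. The three probes together represent $\mathbf P$.

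It remains to give this probe a short label. Identify two-column matrices with complex vectors. The measurement is a linear image of $z\otimes y$, and for fixed $z$ it equals $\Gamma y$, where
$$y=\mu\sum_s\psi(s)e^{i\omega s}x_{t+s},\qquad\mu=\frac1{\sqrt{\pi_{t,\omega}n'}\,\|\psi\|_2}\le2H.$$
The bound on $\mu$ uses $\sqrt{n'}\|\psi\|_2\ge\|\psi\|_1=1$.

The first coordinate of $y$ depends only on $\mu$ and $\omega$. For $0\le j\le n$, the block of $y$ at lag $j$ is $\mu e^{i\omega j}\Psi(j)$, where
$$\Psi(j)=\sum_{s\in\mathbb Z}\psi(s+j)e^{i\omega s}P_{t+s}$$
and prices outside the episode are zero. By (7), all entries of $\nabla^l\Psi$ have modulus at most $(2/n)^l$ for $l\le r$. Put $b_l=(n/2)^l\nabla^l\Psi(0)\in\mathbb C^q$, whose entries lie in the unit disc. Newton's formula gives
$$\Big\|\Psi(j)-\sum_{l<r}\binom jl\Big(\frac2n\Big)^lb_l\Big\|_\infty\le\binom jr\Big(\frac2n\Big)^r\le\frac{2^r}{r!}\le\eta,\qquad0\le j\le n.$$
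So all $n+1$ lag blocks are nearly determined by $r$ vectors.

The label records $\omega$ and rounds $\mu,v,b_0,\dots,b_{r-1}$. This gives $\log N=O(q\Lambda^2)$. Since $\sum_l\binom jl(2/n)^l\le e^2$, two outcomes with the same label satisfy $\|y-\tilde y\|_\infty\le CH\eta$. Also $\|v-\tilde v\|\le\sqrt q\,\eta$ and $\|y\|_\infty\le2H$. Hence (P1) again holds with $\epsilon=CqHd_{\max}\eta$.

**Conclusion.** The choice of $\eta$ gives $K\epsilon\le C\sigma$. In Theorem 5, the spectral probe contributes
$$O\big(\sigma\sqrt{qH}\sqrt{mqn\cdot K\cdot q\Lambda^2}\big),$$
and the other two contribute
$$O\big(\sigma\sqrt{qn\Lambda}\sqrt{mqn\cdot K\cdot qn\Lambda}\big).$$
Their sum is $O\big(\sigma q^{3/2}\Lambda\sqrt{mnK(H+n^2)}\big)$. ∎

*Proof of Theorem 4.* Label the time probe by the point nearest to $f_\theta$ in the $\alpha$-cover. Then (P1′) holds with $\epsilon=2\alpha\sqrt H$, and every member of $\mathcal G$ is within $\alpha$ of a cover point. Lemma 4 applied to $\mathcal F_z$ gives (P2′) with $d=64j_\alpha d_E^{\rm price}$ and $\epsilon=3\alpha\sqrt{Hd}$. Theorem 5(ii) proves the first claim.

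For model (1), take $p_{\max}=1$ and $\alpha=\sigma/\sqrt{KH}$. Use the opening probe and the time probe on periods $n+1,\dots,H$. Their weights are at most $\sqrt{qn}$ and $\sqrt{qH}$. Label each by an $\alpha$-cover of the demand functions restricted to its periods. The logarithms of the label counts are $O(mq^2n^2\Lambda)$ and $O(mq^2n\Lambda)$, respectively. With $z$ fixed, (6) holds with $d\le3qn$. Theorem 5(ii) with $\epsilon=2\alpha\sqrt H$ gives the second claim. ∎

### 6.4. The Lower Bound

For many products, we hide a profitable direction at one frequency, behind random cross-price effects at all frequencies. The next lemma shows that adaptive experiments cannot find it cheaply.

**Lemma 5.** *For each $\gamma\ge1$ there are $c_0>0$ and $d_0$ such that the following holds for $d\ge d_0$. A matrix $\Xi$ has $d$ rows and a distinguished block of $d$ columns. An experimenter adaptively chooses bounded vectors $\varphi_1,\dots,\varphi_T$ and observes $\Xi\varphi_t$ plus standard Gaussian noise. Under $\mathbb P_0$, the entries of $\Xi$ are independent standard normals. Under $\mathbb P_1$, an independent matrix $\gamma ab^\top$ is added to the block, where $a$ is uniform on $\{\pm1\}^d$ and, independently, $b\sim N(0,I/d)$.*

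*Let $\varphi_t^\circ$ be the part of $\varphi_t$ that multiplies the block, and let $E=\{\sum_t\|\varphi_t^\circ\|^2\le c_0d\}$. If $\mathbb P_0(E)\ge0.9$, then $\mathbb P_1(E)\ge3/4$.*

*Proof of Lemma 5.* Realize each observation as the increment, over a unit interval, of a Brownian motion with drift $\Xi\varphi_t$. Include the experimenter's randomness in the information at time zero.

Under $\mathbb P_0$, the rows of $\Xi$ have independent Gaussian posteriors with common covariance $C_t=(I+\int_0^t\varphi_s\varphi_s^\top ds)^{-1}$. Let $B_t$ be the posterior mean of the distinguished block. Let $G_t$ and $g_t$ be the corresponding blocks of $I-C_t$ and $C_t\varphi_t$. The Kalman–Bucy equations give
$$dB_t=d\xi_t\,g_t^\top,\qquad dG_t=g_tg_t^\top dt,$$
where $\xi$ is a Brownian motion under $\mathbb P_0$. We have $0\preceq G_t\preceq I$. Since $I-(I+V)^{-1}\preceq V$ for $V\succeq0$, we also have $\operatorname{tr}G_T\le c_0d$ on $E$.

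The likelihood ratio for adding a fixed matrix $M$ to the block $\Xi^\circ$ is the posterior expectation of $\exp(\langle M,\Xi^\circ\rangle-\|M\|^2/2)$. It equals
$$L_t(M)=\exp\big(\langle M,B_t\rangle-\tfrac12\operatorname{tr}(MG_tM^\top)\big).$$

*Step 1: a bound on $B_t$.* Put $\eta=1/(24\gamma^2)$, and require $c_0\le\eta^3$ and $d\ge10/\eta^2$. Average $L_t(a'b'^\top)$ over independent $a'\sim N(0,\eta I)$ and $b'\sim N(0,I/(\eta^2d))$. By Ville's inequality, this martingale stays below $e^5$ with $\mathbb P_0$-probability at least $0.99$.

On that event, apply the Donsker–Varadhan inequality with the two means shifted to any $a_0$ and any unit vector $y$. Writing $s=y^\top G_ty+\operatorname{tr}G_t/(\eta^2d)$, we obtain
$$a_0^\top B_ty-\tfrac12(\|a_0\|^2+\eta d)s-\frac{\|a_0\|^2}{2\eta}-\frac{\eta^2d}2\le5.$$
Maximize over $a_0$. Whenever $\operatorname{tr}G_t\le c_0d$, we have $s\le y^\top G_ty+\eta\le2$, and so
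$$\|B_ty\|^2\le d(1+\eta s)(s+2\eta)\le d\,y^\top G_ty+11\eta d.$$
In particular,
$$B_t^\top B_t-d\cdot G_t\preceq\frac d{2\gamma^2}I.\tag{8}$$

*Step 2: the likelihood ratio stays near one.* The likelihood ratio of $\mathbb P_1$ to $\mathbb P_0$ is $Z_t=\mathbb E_{a,b}L_t(\gamma ab^\top)$. It satisfies $dZ_t=Z_t(\bar M_tg_t)^\top d\xi_t$, where $\bar M_t$ is the mean of $\gamma ab^\top$ under the law tilted by $L_t$. After summing over $a$, the tilted log density of $b$ is, up to a constant,
$$\sum_i\log\cosh(\gamma(B_tb)_i)-\frac{\gamma^2d}2b^\top G_tb-\frac d2\|b\|^2.$$
This function is even. Under (8), its Hessian is at most $\gamma^2(B_t^\top B_t-d\cdot G_t)-d\cdot I\preceq-(d/2)I$. The inequality of Brascamp and Lieb (1976) then bounds the variance of every 1-Lipschitz function of $b$ by $2/d$.

Under the tilted law, $\bar M_t=\gamma\,\mathbb E[\tanh(\gamma B_tb)b^\top]$ and $\mathbb Eb=0$. The Cauchy–Schwarz inequality gives $\|\bar M_t\|_{\rm op}\le2\gamma^2\|B_t\|_{\rm op}/d$. Since (8) implies $\|B_t\|_{\rm op}^2\le2d$, we obtain $\|\bar M_t\|_{\rm op}^2\le8\gamma^4/d$.

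Let $\tau$ be the infimum of times at which (8) fails or $\operatorname{tr}G_t>c_0d$. The quadratic variation of $\log Z$ up to $T\wedge\tau$ is at most $8\gamma^4c_0$. For small enough $c_0$, Chebyshev's inequality gives $\mathbb P_0(Z_{T\wedge\tau}\ge0.9)\ge0.99$. On the intersection of $E$ with the event of Step 1, we have $Z_{T\wedge\tau}=Z_T$. Hence
$$\mathbb P_1(E)=\mathbb E_0[Z_T\mathbf 1_E]\ge0.9\,(0.9-0.02)>3/4.\qquad∎$$

*Proof of Theorem 3.* Rescale so that $p_{\max}=1$, and put $T=KH$.

**Reduction to $m=1$.** Let the covariate be uniform on the $m$ coordinate vectors, and give each an independent instance designed for $\lfloor K/(2m)\rfloor$ episodes. For large $K$, each instance appears at least that often with probability at least $1/2$. A strategy for the whole problem induces a strategy for any one instance, by simulating the others. Regret in each episode is nonnegative, so the $m$ lower bounds add and produce the factor $\sqrt m$. From now on $m=1$.

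**Step 1: a bound of order $\sigma q^{3/2}\sqrt{K(H+n^3)}$.** We use Assouad's hypercube argument. Suppose that the product–period pairs of the $K$ episodes contain $T'$ disjoint groups. Each group has $N$ *levers*, with prices $p_1,\dots,p_N$, and $2N$ *responders* whose demands may depend on those prices. Let $s$ be uniform on $\{0,1\}^N$. Give the responders demand $\delta(N-\sum_is_ip_i)$, and give all other pairs demand $\delta N$. Take $\delta=\sigma/\sqrt{2NT'}$. Assumption 1 holds for large $K$.

Raising all non-lever prices to 1 cannot reduce revenue. A group's revenue is then a constant plus $\delta N\sum_i(1-2s_i)p_i$. Its regret is therefore at least $\delta N\sum_i|p_i-(1-s_i)|$.

Flipping $s_i$ changes the law of the observations by a KL divergence of at most $NT'\delta^2/\sigma^2=1/2$, and hence by at most $1/2$ in total variation. Each term $|p_i-(1-s_i)|$ thus has expectation at least $1/4$. This gives $R_K\gtrsim\sigma N^{3/2}\sqrt{T'}$.

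We apply this bound twice. If $n\ge3$, use the first $\lfloor n/3\rfloor$ periods as levers and the next $2\lfloor n/3\rfloor$ as responders, so that $N=q\lfloor n/3\rfloor$ and $T'=K$. If $q\ge3$, divide the products within each period, so that $N=\lfloor q/3\rfloor$ and $T'=T$.

For $q\le2$, give one product demand $\delta(1-sp)$, with $s$ uniform on $\{0,1\}$ and $\delta=\sigma/\sqrt T$. At any price, the two possible regrets sum to $\delta((1-p)^2+1/4)$. The total variation distance is at most $1/2$, so $R_K\gtrsim\sigma\sqrt T$.

Together these constructions give the bound of Step 1. This proves the theorem unless $H\ge n^2$ and $n$ exceeds a large absolute constant. We assume both from now on. It remains to show that $R_K\gtrsim\varrho^{-1}\sigma q^{3/2}\sqrt{nT}$.

**Filters.** Let $\Omega=\{2\pi l/n:0<l<n/2,\ l\in\mathbb Z\}$, so that $|\Omega|\ge n/3$. For a sequence $x$ and $h>n$, define
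$$x_h^\omega=\frac1n\sum_{j=1}^n\cos(\omega j)\,x_{h-j}.$$
This filter annihilates constants and maps $\cos\omega h$ to $\frac12\cos\omega h$. Bessel's inequality gives
$$\sum_{\omega\in\Omega}\|x_h^\omega\|^2\le\max_j\|x_{h-j}\|^2.\tag{9}$$

**Step 2: a bound of order $\sigma q\sqrt{nT}$.** By using independent copies for the products, we may take $q=1$. Extend prices by zero outside the episode. With $\delta=\sigma\sqrt{n/(24T)}$, define the baseline demand
$$\delta\Big(3-\frac2np_h-\frac4n\sum_{j=1}^{n-1}\Big(1-\frac jn\Big)p_{h-j}\Big)\in[\delta,3\delta].$$
Instance $\omega$ adds $\delta p_h^\omega$ in periods $h>n$, and the prior is uniform on $\Omega$. Demand lies in $[0,4\delta]$, so Assumption 1 holds for large $K$.

Let $\tilde p_t=\frac1n\sum_{j=0}^{n-1}p_{t-j}$. Expanding the squares shows that the baseline revenue of an episode is
$$\delta\sum_{t=1}^{H+n-1}(3\tilde p_t-2\tilde p_t^2).$$
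Each summand is nonnegative and is largest at $\tilde p_t=3/4$. The path $p_h=\frac34+\frac14\cos\omega h$ is therefore within $O(\delta n)$ of the baseline optimum. In instance $\omega$ it earns an additional $\delta(H/64-O(n))$. The optimal revenue in that instance thus exceeds the baseline optimum by at least $\delta H/100$.

Let $e_\omega=\sum_k\sum_{h>n}(p_{k,h}^\omega)^2$. By the Cauchy–Schwarz inequality, the realized regret in instance $\omega$ is at least $\delta(T/100-\sqrt{Te_\omega})$.

Let $\mathbb P_0$ be the law under the baseline. By (9), at least half of the frequencies satisfy $\mathbb E_0e_\omega\le6T/n$. For these,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\omega)=\frac{\delta^2\mathbb E_0e_\omega}{2\sigma^2}\le\frac18.$$
The inequalities of Markov and Pinsker give $\mathbb P_\omega(e_\omega\le24T/n)\ge1/2$. Since $n$ is large, regret on this event is at least $\delta T/200$. This proves Step 2, and the theorem for $q<2\log n+2$.

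**Step 3: a bound of order $\sigma q^{3/2}\sqrt{nT}$ for $q\ge2\log n+2$.** Form $d=\lfloor q/2\rfloor\ge\log n$ pairs of products, and give any remaining product zero demand. Both products in a pair have baseline demand $\frac{d_{\max}}4(3-2\tilde p)$, where $\tilde p$ is now their average current price. Baseline revenue is largest at $\tilde p=3/4$. Let $x_h\in[-1,1]^d$ list the price differences within pairs. Every $x_h\in[-\frac12,\frac12]^d$ is compatible with maximal baseline revenue.

For $h>n$, let $y_h=\delta\sum_{\omega'\in\Omega}\Xi_{\omega'}x_h^{\omega'}$, where the $\Xi_{\omega'}$ are $d\times d$ matrices. Add $y_h$ to the demands of the first products in the pairs, and subtract it from those of the second. This adds $x_h^\top y_h$ to revenue. The only informative observation is the half-difference within pairs, which is $y_h$ plus $N(0,\sigma^2I/2)$ noise.

Under $\mathbb P_0$, all the matrices have independent standard normal entries. Under $\mathbb P_\omega$, add $\gamma ab^\top$ to $\Xi_\omega$ as in Lemma 5, with $\gamma=4000$. The prior draws $\omega$ uniformly and then follows $\mathbb P_\omega$. Take $\delta=\sigma\sqrt{c_0n/(120T)}$. We use three estimates.

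*Effort at the hidden frequency.* Let $e_\omega=\sum_k\sum_{h>n}\|x_{k,h}^\omega\|^2$. By (9), at least half of the frequencies have $\mathbb E_0e_\omega\le6dT/n$. For these, $\mathbb P_0(e_\omega\le60dT/n)\ge0.9$. Apply Lemma 5 with $\varphi=(\sqrt2\delta/\sigma)(x_h^{\omega'})_{\omega'\in\Omega}$, noting that $d\ge\log n$ is large. It gives
$$\mathbb P_\omega(e_\omega\le60dT/n)\ge3/4.$$

*Revenue from the Gaussian matrices.* Without the added rank-one term, the map $x\mapsto y/\delta$ is a section of a convolution. Its symbol is a matrix trigonometric polynomial of degree $n$. By (9) applied to complex exponentials, its real and imaginary parts at any point each have i.i.d. centered normal entries of variance at most 1.

Such a matrix has operator norm above $2\sqrt d+t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek 2001). By Bernstein's inequality for trigonometric polynomials, the supremum of the symbol's norm is at most twice its maximum over $7n$ equally spaced points. So with probability at least $1-14ne^{-2d}\ge1-14/n$, the convolution has norm at most $16\sqrt d$. On that event, it changes the revenue of every path by at most $16\delta d^{3/2}H$.

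*Revenue from the rank-one term.* Let $x^\circ=(a+\operatorname{sign}b)/4$. By the law of large numbers, with probability tending to one as $d$ grows,
$$a^\top x^\circ\ge0.24d,\qquad b^\top x^\circ\ge0.19\sqrt d,\qquad\|b\|\le2.$$
The path $x_h=x^\circ\cos\omega h$, with pair averages $3/4$, then earns at least $\delta\gamma d^{3/2}H/100$ per episode from this term. The seller earns at most $2\delta\gamma\sqrt d\sqrt{dTe_\omega}$ from it in total.

Combining the three estimates, with probability at least $1/4$ under the prior, the realized regret is at least
$$\delta d^{3/2}T\Big(\frac\gamma{100}-32-2\gamma\sqrt{\frac{60}n}\Big)\ge\delta d^{3/2}T.$$

Finally, condition the prior on the event that $\|y_h\|_\infty\le d_{\max}/4$ for all price paths. This enforces Assumption 1. Since $\delta\to0$ as $K\to\infty$, the event has probability at least $7/8$ for large $K$. The displayed bound then holds with probability at least $1/8$ under the conditioned prior. Regret is nonnegative, so $R_K\gtrsim\sigma q^{3/2}\sqrt{nT}$. ∎

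## 7. Concluding Remarks

We bounded the regret of Thompson Pricing by the information needed to describe one random component of the optimal price sequence. For linear demand with i.i.d. covariates, this identifies the worst-case leading order of regret in the number of products, covariates, remembered prices, periods and episodes, up to logarithms. The unmodified algorithm attains that order under every prior satisfying Assumption 1.

Two gaps remain. The remainder $\Phi_0$ is a high-degree polynomial in the model dimensions, so the optimality statement concerns large $K$. For arbitrary covariates, the upper bound of Theorem 4 exceeds the lower bound of Theorem 3 by a factor of about $\sqrt{qn}$.

## References

Agrawal, S., W. Tang. 2024. Dynamic pricing and learning with long-term reference effects. arXiv:2402.12562.

Brascamp, H. J., E. H. Lieb. 1976. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Functional Analysis* 22.

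Davidson, K. R., S. J. Szarek. 2001. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. I.

den Boer, A. V., N. B. Keskin. 2022. Dynamic pricing with demand learning and reference effects. *Management Science* 68.

Dong, S., B. Van Roy. 2018. An information-theoretic analysis for Thompson sampling with many actions. arXiv:1805.11845.

Foster, D. J., A. Rakhlin, D. Simchi-Levi, Y. Xu. 2021. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. *COLT*.

Goo, T., K. Hong. 2026. Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246.

*Implicit Thompson sampling via imagined rewards.* arXiv:2612.44909.

Kazerouni, A., B. Van Roy. 2017. Learning to price with reference effects. arXiv:1708.09020.

Keskin, N. B., D. Simchi-Levi, P. Talwai. 2021. Dynamic pricing and demand learning on a large network of products: A PAC-Bayesian approach. arXiv:2111.00790.

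Liu, J., H. Jia. 2026. Bellman-centric learning: Near-optimal regret for linear bandits with memory. arXiv:2610.05659.

Müller, M. I., P. E. Valenzuela, A. Proutiere, C. R. Rojas. 2017. A stochastic multi-armed bandit approach to nonparametric $\mathcal H_\infty$-norm estimation. *IEEE CDC*.

Neu, G., J. Olkhovskaya, M. Papini, L. Schwartz. 2022. Lifting the information ratio: An information-theoretic analysis of Thompson sampling for contextual bandits. arXiv:2205.13924.

Osband, I., B. Van Roy. 2014. Model-based reinforcement learning and the eluder dimension. *NeurIPS*.

Russo, D., B. Van Roy. 2014. Learning to optimize via posterior sampling. *Mathematics of Operations Research* 39.

Russo, D., B. Van Roy. 2016. An information-theoretic analysis of Thompson sampling. *JMLR* 17.

Simchowitz, M., A. El Alaoui, B. Recht. 2018. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. arXiv:1804.01221.

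Tu, S., R. Boczar, B. Recht. 2018. Minimax lower bounds for $\mathcal H_\infty$-norm estimation. arXiv:1809.10855.

Zhang, T. 2022. Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM J. Mathematics of Data Science* 4.

Zhu, Y., J. C. Duchi, B. Van Roy. 2026. Prior diffusiveness and regret in the linear-Gaussian bandit. arXiv:2601.02022.
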